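# The Shortest Stable Discovery Window for EPON Registration, Without Memory and With One Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The registration protocol of the Ethernet passive optical network (EPON) is bistable unless its discovery window is far longer than the traffic requires. For $N$ clustered subscribers with request length $L$ and small attempt probability $h$, the known stability condition asks for a window of about $2LN/\ln(1/h)$. This paper determines the shortest stable window over all unslotted protocols and all fiber topologies, in the limit $N\to\infty$. Stability means that, from any state and in a time independent of $N$, the backlog falls to the level corresponding to a mean of $D$ windows per registration. For memoryless protocols the shortest window obeys an equal-area rule. It equals $2LNh[\ln(1/(hD))+o(1)]$ for fixed $D>1$ and $h\to0$, and it is approached by uniform waiting times with evenly spread offsets. For protocols with arbitrary memory and feedback, the shortest window is the throughput limit, about $2eLNh$ when $D\ge e$. Clustered subscribers can approach this limit with one bit of memory each and no feedback beyond their own acknowledgements. Both thresholds are exact for a two-state subscriber model. With a separate power-off state, they hold to leading order as $h\to0$.

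## I. Introduction

An EPON connects $N$ optical network units (ONUs) to one optical line terminal (OLT) through a shared fiber. The OLT schedules all upstream traffic, but it cannot schedule an ONU that has not registered. It therefore suspends service periodically and opens a discovery window. Under IEEE 802.3av, each unregistered ONU waits for a time uniform on $[0,\omega]$ and then sends a request (REQ) of length $L$. Overlapping REQs are lost, and their senders retry in the next window. Since the window is taken from normal service, it should be as short as stability permits.

The collision probability and throughput of a single window were studied in [2], [3]. Cui, Ye, Lee, Guo and Hu [1] took retransmissions into account. They considered ONUs at a common distance, each needing to register about once in $1/h$ cycles, and showed that the fraction $x$ of ONUs waiting to register obeys
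$$h(1-x)=xe^{-2LNx/\omega}.\tag{1}$$
This equation has three solutions when $\omega_0<\omega<\omega_{-1}$, and their stable region is $\omega>\omega_{-1}$. For small $h$,
$$\omega_0\sim 2eLNh,\qquad \omega_{-1}\sim \frac{2LN}{\ln(1/h)}.$$
The first value is proportional to the traffic, while the second is almost proportional to the population. Nearly all of a stable window is thus a reserve against collapse. The analysis of [1] does not say how much of this reserve is necessary.

Bistability is a classical feature of ALOHA [4]. It can be removed by controlling transmissions with knowledge of the backlog or with channel feedback [5], [6]. Acknowledgement-based protocols that keep clocks and counters achieve constant expected delay on a slotted channel [7], whereas backoff protocols with an infinite population are unstable [8]. To our knowledge, neither the best window for memoryless protocols nor the amount of memory needed to dispense with the reserve has been determined.

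This paper answers both questions for unslotted protocols in the large-population limit. There are two thresholds, $\nu_T\le\nu_A$, for the normalized window length $\nu$.

1. Below the *throughput threshold* $\nu_T$, no protocol is stable (Theorem 1).
2. Below the *area threshold* $\nu_A$, no memoryless protocol is stable, however the distances and the waiting-time laws of the individual ONUs are chosen (Theorem 2).
3. Above $\nu_T$, a protocol with one bit of memory per ONU is stable (Theorem 3).
4. Above $\nu_A$, uniform waiting times with evenly spread offsets and a suitable sending probability are stable (Theorem 4).

For a fixed delay target, $\nu_T$ is of order $h$ and $\nu_A\sim h\ln(1/h)$ (Theorem 5). The unavoidable cost of being memoryless is therefore a logarithmic factor, and a single bit removes it.

Theorem 4 rests on the observation that unequal propagation delays couple the ONUs spatially. Its proof adapts the threshold saturation arguments of Kudekar, Richardson and Urbanke [9] and of Yedla, Jian, Nguyen and Pfister [10]. Spatial coupling was applied to random access with interference cancellation in [11]. The potential function behind Theorem 2 is of the type used in [10], where a converse is proved for uniformly coupled chains. The new step is a scaling argument that covers all waiting-time laws at once. The protocol of Theorem 3 borrows the exponential waiting-time profile of Sift [12] and uses it to build a deliberate bottleneck. A different kind of implicit admission control has been observed in exponential backoff [13].

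Section II sets up the Markov model. Section III proves the four stability theorems. Section IV evaluates the thresholds in terms of the registration delay, and Section V concludes. The appendices contain two probabilistic estimates and the extension to a separate power-off state.

## II. Markov Model of Registration Processes

### A. Registration Processes

A discovery window of length $M$ opens once per cycle time $T$. An ONU in the registration state $R$ sends at most one REQ in it. Let $X_i$ be the time at which the REQ of ONU $i$ begins to arrive at the OLT, with $X_i=\infty$ if the ONU skips the window. Finite values lie in $[L,M-L]$. Since $X_i$ includes the propagation delay, the laws of the $X_i$ describe both the protocol and the topology.

A protocol has *window $\nu$* if $M\le 2LN\nu$. In lower bounds we pad the window with idle time, so that equality holds.

In a general protocol, the law of $X_i$ may depend on the entire past, including feedback from the OLT and shared randomness. A protocol is *memoryless* if this law is the same in every window. It may still depend on $i$, $N$ and $h$. The standard protocol with fixed $\omega$ is memoryless for every topology.

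### B. Discrete-time Markov Chain

The model is built on the following assumptions.

1. A REQ succeeds if and only if no other REQ starts at a distance less than $L$ from it.
2. Given the past, the ONUs in state $R$ draw their $X_i$ independently.
3. The protocol is *unslotted*. That is, for some $\delta=\delta_N\le 1/2$ with $\delta_N\to0$, each conditional law satisfies
$$|\Pr\{X_i\in B\}-\Pr\{X_i+u\in B\}|\le\delta\tag{2}$$
for all Borel sets $B\subset\mathbb R$ and all $|u|\le 2L$.
4. An ONU that fails or skips stays in $R$. Every other ONU, including one that has just registered, is in $R$ at the next window with probability $a=h/(1+h)$, independently of everything else.

The standard protocol satisfies (2) with $\delta=2L/\omega$. Assumption 3 excludes slotted and deterministic schedules. Assumption 4 is the chain of [1] with a negligible power-off time, and it leads to the same equation (1). The full chain of [1] is treated in Appendix C.

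We use the following notation:

- $\xi_i(t)$: the indicator that ONU $i$ is in $R$ at window $t$;
- $\pi_R(t)=N^{-1}\sum_i E\xi_i(t)$: the mean backlog;
- $s_i(t)$: the probability, given the past, that ONU $i$ succeeds in window $t$ if it is in $R$;
- $\varphi_i(y)=\Pr\{|X_i-y|<L\}$, given the past;
- $G_t(y)=\sum_j\xi_j(t)\varphi_j(y)$: the load at position $y$ of the window.

Each $\varphi_i$ is supported in $[0,M]$ and has integral at most $2L$. Applying (2) to a half-line gives $\varphi_i\le\delta$. By Assumption 4,
$$E[\xi_i(t+1)\mid\text{past}]=a+(1-a)(1-s_i(t))\,\xi_i(t).\tag{3}$$
For a function $g\ge0$, define
$$S_i[g]=\frac1{2L}\int_0^M\varphi_i(y)e^{-g(y)}\,dy .$$

**Lemma 1.** *The success probability satisfies $|s_i(t)-S_i[G_t]|\le2\delta$.*

*Proof.* We have $s_i=E\psi(X_i)$, where $\psi(y)=\prod_{j\ne i}(1-\xi_j\varphi_j(y))$ and $\psi(\infty)=0$. The function $\varphi_i/2L$ is the density of $X_i+U$, with $U$ uniform on $(-L,L)$. Applying (2) to the level sets of $\psi$ shows that $s_i$ is within $\delta$ of $(2L)^{-1}\int\varphi_i\psi$.

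Let $P=\prod_j(1-\xi_j\varphi_j)$. Then $P\le\psi\le P+\delta$ and $e^{-G/(1-\delta)}\le P\le e^{-G}$. Hence
$$0\le e^{-G}-P\le Ge^{-G}\frac{\delta}{1-\delta}\le\delta,$$
and so $|\psi-e^{-G}|\le\delta$. ∎

**Lemma 2.** *Suppose that the next state of each ONU is determined by its present state, its success or failure, and a private coin. Let $Z$ be a sum of $N$ terms, the $i$th being a function of the next state of ONU $i$ with values in $[0,c_i]$. Given the past, $\operatorname{Var}Z\le3\sum_ic_i^2$. Changing one $X_j$ or one coin changes $Z$ by at most $4\max_ic_i$.*

*Proof.* Fix the coins. Then $Z$ is a constant plus $\sum_i w_i\mathbf 1\{i\text{ succeeds}\}$, with $|w_i|\le c_i$. Let $Z_j$ be the value of $Z$ when the REQ of ONU $j$ is deleted.

If $j$ succeeds, then $Z-Z_j=w_j$. Otherwise $Z-Z_j=-\sum_{i\in I_j}w_i$, where $I_j$ is the set of REQs that overlap $j$ and nothing else. Members of $I_j$ do not overlap each other, so $|I_j|\le2$. This gives $|Z-Z_j|\le2\max_i c_i$, and the last claim follows.

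The sets $I_j$ are disjoint and consist of failed REQs. Therefore $\sum_j(Z-Z_j)^2\le2\sum_ic_i^2$. The Efron–Stein inequality [14], $\operatorname{Var}Z\le\sum_jE(Z-Z_j)^2$, bounds the variance given the coins. Finally, the mean of $Z$ given the coins is a sum of independent terms and has variance at most $\sum_ic_i^2/4$. ∎

For a memoryless protocol and a vector $x$, write $g_x=\sum_jx_j\varphi_j$ and $\kappa=\sum_j\varphi_j$. Equation (3) and Lemma 1 suggest the *fluid recursion*
$$x_i(t+1)=a+(1-a)(1-b_i(t))\,x_i(t),\qquad b_i(t)=S_i[g_{x(t)}].\tag{4}$$
The next lemma, proved in Appendix A, justifies it.

**Lemma 3.** *Consider a memoryless protocol with independent initial states and $E\xi_i(0)=x_i(0)$. Suppose that $\kappa\le K\max\{1,g_{x(t)}\}$ for all $t$. Then $|E\xi_i(t)-x_i(t)|\le C\sqrt\delta$, where $C$ depends only on $K$ and $t$.*

The hypothesis on $\kappa$ holds with $K=1/a$ if all $x_i(t)\ge a$. It also holds if $\delta\le K/N$.

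The fixed points of (4) are the solutions of the *characteristic equations*
$$h(1-x_i)=x_iS_i[g_x],\qquad i=1,\dots,N,\tag{5}$$
which extend (1) to ONUs with different laws.

## III. Stability Conditions

Fix $h>0$ and a target backlog $\pi\in(a,1)$. The value $a$ is the backlog that would remain even if every REQ succeeded.

**Definition 1.** *A sequence of protocols, one for each $N$, is $\pi$-stable if for every $\varepsilon>0$ there are $t_0$ and $N_0$ such that $\pi_R(t)\le\pi+\varepsilon$ for all $t\ge t_0$, all $N\ge N_0$ and all initial states.*

In particular, a stable system must recover from a *blackout*, in which every ONU starts in $R$. For the time-homogeneous Markov protocols constructed below, it suffices to check the single time $t_0$. The Markov property then gives the bound at all later times and in steady state.

For $p\in(0,1]$, let
$$f_{\nu,p}(x)=pe^{-px/\nu}-\frac{h(1-x)}x.$$
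The first term is the limiting success probability at backlog $x$ when each ONU sends with probability $p$, uniformly over the window. The second is the success probability needed to hold the backlog at $x$. Consider the conditions
$$f_{\nu,p}(\pi)\ge0\tag{6}$$
and
$$\int_\pi^zf_{\nu,p}(x)\,dx\ge0\quad\text{for all }z\in[\pi,1].\tag{7}$$
Let $\nu_T$ be the least $\nu$ for which some $p$ satisfies (6), and let $\nu_A$ be the least $\nu$ for which some $p$ satisfies (7). By comparison, the clustered standard protocol needs $f_{\nu,1}(x)>0$ at *every* $x\in(\pi,1]$.

Condition (7) implies (6), so $\nu_T\le\nu_A$. The function $f_{\nu,p}$ increases strictly with $\nu$, and both conditions hold for $p=1$ and large $\nu$. Condition (6) forces $p\ge h(1-\pi)/\pi$. By compactness, both minima are attained, and an inequality $\nu<\nu_A$ persists under small changes of $h$ and $\pi$.

It is convenient to use the load $\gamma=p\pi/\nu$ in place of $p$. Then $p\le1$ means $\nu\gamma\le\pi$, and
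$$\pi f_{\nu,p}(\pi)=\nu\gamma e^{-\gamma}-h(1-\pi),\tag{8}$$
$$\int_\pi^{\lambda\pi}f_{\nu,p}(x)\,dx=\nu\big(e^{-\gamma}-e^{-\lambda\gamma}\big)-h\big[\ln\lambda-(\lambda-1)\pi\big].\tag{9}$$

### A. Saturated Region

**Theorem 1.** *Under Assumptions 1–4, no protocol with window $\nu<\nu_T$ is $\pi$-stable, whatever memory and feedback it uses.*

*Proof.* Take a $\pi$-stable protocol with window $\nu$. Fix $\varepsilon$ and $N\ge N_0$, and average over $n$ consecutive windows after $t_0$. Let $\bar x\le\pi+\varepsilon$ be the average backlog, and let $\tau$ be the average number of successes per ONU and per window. Summing (3) gives $\tau=h(1-\bar x)+O(1/n)$.

Define $\gamma$ by letting $e^{-\gamma}$ be the average of $Ee^{-G_t(y)}$ over these windows and over $y\in[0,M]$. We have $\sum_i\xi_iS_i[G]=(2L)^{-1}\int Ge^{-G}$. Lemma 1 and the concavity of $-u\ln u$ therefore give
$$\tau\le\nu\gamma e^{-\gamma}+2\delta.$$
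By Jensen's inequality, $\gamma$ is at most the average load, which is at most $\bar x/\nu$.

Now let $n,N\to\infty$ and $\varepsilon\to0$ along a sequence on which $\gamma$ converges. The limit satisfies $h(1-\pi)\le\nu\gamma e^{-\gamma}$ and $\nu\gamma\le\pi$. By (8), condition (6) holds with $p=\nu\gamma/\pi\in(0,1]$. Hence $\nu\ge\nu_T$. ∎

### B. Region That Requires Memory

We first show that below $\nu_A$ no choice of waiting-time laws can eliminate the congested solution of (5).

**Lemma 4.** *Let $M=2LN\nu$ with $\nu<\nu_A$. Let $\varphi_1,\dots,\varphi_N$ be any nonnegative functions on $[0,M]$ with integrals at most $2L$. Then (5) has a solution $x\in[a,1]^N$ whose mean exceeds $\pi$.*

*Proof.* On $(0,\infty)^N$ define
$$V(x)=-\frac1{2L}\int_0^Me^{-g_x(y)}\,dy+h\sum_i(x_i-\ln x_i).$$
The first term is bounded, and the second tends to infinity when any coordinate tends to $0$ or $\infty$. Thus $V$ has a global minimizer $x$. Since
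$$\frac{\partial V}{\partial x_i}=S_i[g_x]+h-\frac h{x_i},$$
the minimizer solves (5), and $x_i=h/(h+S_i[g_x])\in[a,1]$.

Let $\bar x$ be the mean of the $x_i$, and let $e^{-\gamma}$ be the average of $e^{-g_x}$ over $[0,M]$. Jensen's inequality gives $\nu\gamma\le\bar x$. For $\lambda\ge1$, it also shows that the average of $e^{-\lambda g_x}$ is at least $e^{-\lambda\gamma}$. Comparing $x$ with $\lambda x$, we obtain
$$0\le\frac{V(\lambda x)-V(x)}N\le\nu\big(e^{-\gamma}-e^{-\lambda\gamma}\big)-h\big[\ln\lambda-(\lambda-1)\bar x\big].\tag{10}$$
The individual laws no longer appear in this inequality.

Suppose that $\bar x\le\pi$. Then (10) remains true with $\pi$ in place of $\bar x$. Taking $\lambda$ close to $1$ shows that $\gamma>0$, so $p=\nu\gamma/\pi$ lies in $(0,1]$. By (9), condition (7) holds, which contradicts $\nu<\nu_A$. ∎

**Theorem 2.** *Under Assumptions 1–4, no memoryless protocol with window $\nu<\nu_A$ is $\pi$-stable. If moreover $\delta=O(1/N)$, there is $c>0$ such that, after a blackout, $\pi_R(t)\ge\pi+c$ for all $t\le e^{cN}$ and all large $N$.*

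*Proof.* Choose $\pi'>\pi$ so close to $\pi$ that $\nu$ is still below the area threshold for $\pi'$. For each $N$, Lemma 4 gives a solution $x$ of (5) with mean greater than $\pi'$. Start the ONUs independently with $E\xi_i(0)=x_i$. The recursion (4) is then constant, and Lemma 3 gives $\pi_R(t)\ge\pi'-o(1)$ for every fixed $t$. This contradicts Definition 1. The exponential bound is proved in Appendix B. ∎

We next describe a protocol that works throughout this region. It is stated for clustered ONUs, which can realize any law of $X_i$ as a waiting time. It has parameters $\nu'$, $p$, $q$ and $\beta$. The window is divided into two zones, separated by a gap of length $2L$. Each ONU in $R$ is either *active* or *parked*, and this is its one bit of memory.

- An ONU that enters $R$ is active.
- An active ONU sends with probability $p$, uniformly in the main zone, which has length $2LN\nu'$. If it does not register in this window, it becomes parked with probability $q$.
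- A parked ONU stays parked until it registers. It sends at position $2LNy$ of the second zone, where $y$ has density $\beta^{-1}e^{-y/\beta}$ on $[0,2\beta\ln(1/\beta)]$. With the remaining probability $\beta^2$, it skips the window.

The second zone releases parked ONUs at an almost constant total rate $N\beta$, however many of them there are. We set this rate above the inflow of parked ONUs in normal operation, but below their inflow during congestion. Congestion then moves ONUs out of the main zone until that zone recovers.

**Theorem 3.** *Under Assumptions 1–4, for every $\nu>\nu_T$ the parameters can be chosen so that the one-bit protocol has window $\nu$ for large $N$ and is $\pi$-stable.*

*Proof.* Choose $\nu'\in(\nu_T,\nu)$ and $p$ with $f_{\nu',p}(\pi)>0$. Choose $\pi_1\in(0,\pi)$ such that $f_{\nu',p}>0$ on $[\pi_1,\pi]$. The functions
$$J(x)=x\big(1-pe^{-px/\nu'}\big),\qquad H(x)=a+(1-a)J(x)$$
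are strictly increasing, and $x-H(x)=(1-a)xf_{\nu',p}(x)$.

Fix $\theta$ with $J(\pi_1)<\theta<J(\pi)$, and put $\zeta=(\pi-\pi_1)/2$. Take $\beta<\min\{\theta,\zeta\}$ so small that
$$2\beta\ln\frac1\beta<\nu-\nu',\qquad e^{-\beta}-e^{-\zeta/\beta}>\frac{J(\pi_1)}\theta.\tag{11}$$
Set $q=\beta/\theta$. The two zones fit in the window for large $N$. Both densities have bounded variation, so $\delta=O(1/N)$.

Let $x$ and $z$ be the active and parked fractions of the population, and let $k$ denote the density of $y$. Up to $O(1/N)$, Lemma 1 shows that a mean fraction $J(x)$ of the population is active and fails to register. It also shows that the mean fraction registering in the second zone is
$$\Phi(z)=\int zk(y)e^{-zk(y)}\,dy=\beta\big(e^{-\beta z}-e^{-z/\beta}\big)\le\min\{\beta,z\}.$$
The fluid map is therefore
$$x^+=(1-q)J(x)+a\big[1-J(x)-z+\Phi(z)\big]\le H(x),$$
$$z^+=z-\Phi(z)+qJ(x).$$
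We follow it from an arbitrary initial point in three steps.

*Step 1.* While $x>\pi$, the value of $z$ grows by at least $\beta(J(\pi)/\theta-1)>0$ per window. Since $z\le1$, the event $x\le\pi$ occurs within a bounded time.

*Step 2.* The difference $x-H(x)$ has a positive minimum on $[\pi_1,\pi]$, and $H$ is increasing. Hence $x$ enters $[0,\pi_1]$ within a further bounded time and never leaves it.

*Step 3.* From then on, whenever $z\ge\zeta$, the value of $z$ falls by at least
$$\beta\Big(e^{-\beta}-e^{-\zeta/\beta}-\frac{J(\pi_1)}{\theta}\Big),$$
which is positive by (11). Whenever $z<\zeta$, we have $z^+\le\zeta+\beta\le2\zeta$. After a further bounded time, $z\le2\zeta$ holds permanently.

Consequently there is $t_0$, independent of the initial point, at which $x+z\le\pi_1+2\zeta=\pi$.

In the finite system, the next fractions have conditional mean within $O(1/N)$ of the fluid map. By Lemma 2, their conditional variance is $O(1/N)$. The map is uniformly continuous, so induction over $t_0$ windows gives $\pi_R(t_0)\le\pi+o(1)$, uniformly over initial states. ∎

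### C. Region Stable Without Memory

Let ONU $i$ send with probability $p$ after a waiting time uniform on $[0,\omega]$, where $\omega=2LNw$. Let its REQ be shifted by a fixed offset $2LNr_i$. The offset may be the round-trip time of the ONU, or it may include a constant delay assigned once. With $p=1$ and physical offsets, this is the unmodified standard protocol.

**Theorem 4.** *Suppose that the $r_i$ lie in a fixed interval $[0,r_{\max}]$ and that their empirical distribution converges to a density bounded by $1/\nu'$. Suppose also that*
$$\int_\pi^zf_{\nu',p}(x)\,dx>0\quad\text{for all }z\in(\pi,1].\tag{12}$$
*Then, under Assumptions 1–4, the protocol is $\pi$-stable for every fixed $w>0$. In particular, every window $\nu>\nu_A$ admits a $\pi$-stable memoryless protocol.*

*Proof.* Measure time in units of $2LN$, and shift its origin so that the REQ of ONU $i$ is uniform on $r_i+[-w/2,w/2]$. Let $k$ be the uniform density on $[-w/2,w/2]$, and put $c=p/\nu'$. For a function $v$ on $\mathbb R$, define
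$$\sigma[v]=p\,k*e^{-c\,k*v}.$$
Set $v_t(r)=\pi$ for $r<0$. For $r\ge0$, set $v_0(r)=1$ and
$$v_{t+1}(r)=\max\big\{\pi,\ a+(1-a)(1-\sigma[v_t](r))\,v_t(r)\big\}.$$
This recursion preserves order, and $v_1\le v_0$. Thus $v_t$ decreases to a limit $v$. By induction each $v_t$ is nondecreasing in $r$, and so is $v$.

We claim that $v\equiv\pi$. Suppose instead that $v_\infty=\lim_{r\to\infty}v(r)>\pi$, and write $\sigma=\sigma[v]$. By dominated convergence, $\sigma=h(1-v)/v$ wherever $v>\pi$.

For $x\in(\pi,v_\infty)$, let $r(x)=\inf\{r:v(r)\ge x\}$. Then $\sigma(r)\le h(1-x)/x$ for $r>r(x)$. Since $\sigma$ is continuous, the same bound holds at $r(x)$. Hence the Stieltjes integral satisfies
$$\int\sigma\,dv=\int_\pi^{v_\infty}\sigma(r(x))\,dx\le\int_\pi^{v_\infty}\frac{h(1-x)}x\,dx.$$
On the other hand, $k$ is even, and $k*v$ is absolutely continuous and rises from $\pi$ to $v_\infty$. By Fubini's theorem,
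$$\int\sigma\,dv=\int pe^{-c\,k*v}\,d(k*v)=\int_\pi^{v_\infty}pe^{-cx}\,dx.$$
These two relations contradict (12), which proves the claim.

Next we show, by induction on $t$, that the solution of (4) satisfies
$$x_i(t)\le v_t(r_i)+o(1)\qquad(N\to\infty),\tag{13}$$
uniformly in $i$ and in the initial state. This is clear for $t=0$. Assume it at time $t$. We have
$$\varphi_j(y)\le\frac p{Nw}\mathbf 1\Big\{|y-r_j|\le\frac w2+\frac1{2N}\Big\}.$$
The empirical distribution functions of the offsets converge uniformly, and $v_t$ is monotone and bounded. It follows that $g_{x(t)}\le c\,k*v_t+o(1)$ uniformly. As $k*v_t$ is Lipschitz, this gives $b_i(t)\ge\sigma[v_t](r_i)-o(1)$. Now (4) yields (13) at time $t+1$.

Choose $t_0$ with $v_{t_0}(r_{\max})<\pi+\varepsilon$. Since $\delta\le1/(Nw)$, Lemma 3 and (13) give $\pi_R(t_0)\le\pi+\varepsilon$ for large $N$. The protocol is thus $\pi$-stable.

Finally, let $\nu>\nu_A$. Take $p$ satisfying (7) at $\nu_A$, and take $\nu'\in(\nu_A,\nu)$. Then (12) holds. The offsets $r_i=\nu'i/N$, with any $w<\nu-\nu'$, fit in a window $\nu$ for large $N$. ∎

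## IV. Registration Delay

In steady state, the throughput per ONU is $h(1-\pi_R)$. By Little's law, a backlog $\pi$ corresponds to a mean of
$$D=\frac{\pi}{h(1-\pi)}$$
windows per registration. The mean delay in the sense of [1] is then approximately $(D-\frac12)T$. Targets $\pi\in(a,1)$ correspond to $D\in(1,\infty)$, so the two thresholds describe the optimal trade-offs between window length and delay.

**Theorem 5.** *The throughput threshold is*
$$\nu_T=\begin{cases}\pi/\ln D,&1<D\le e,\\ eh(1-\pi),&D\ge e.\end{cases}$$
*The area threshold always satisfies $\nu_A\ge h\ln(1/\pi)$. For fixed $D>1$ and $h\to0$,*
$$\nu_A=h\Big[\ln\frac1{hD}+o(1)\Big].$$

*Proof.* By (8), condition (6) and the constraint $p\le1$ together read
$$h(1-\pi)\frac{e^\gamma}{\gamma}\le\nu\le\frac\pi\gamma .$$
Such a $\nu$ exists exactly when $\gamma\le\ln D$. The left side is least at $\gamma=\min\{1,\ln D\}$, which gives $\nu_T$.

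Put $\Lambda=\ln(1/\pi)$. Condition (7) at $z=1$ gives $\nu e^{-\gamma}\ge h(\Lambda-1+\pi)$. Condition (6) gives $\nu\gamma e^{-\gamma}\ge h(1-\pi)$. Adding them, we obtain
$$\nu\ge\nu(1+\gamma)e^{-\gamma}\ge h\Lambda.$$

For the upper bound, fix $\varepsilon\in(0,D-1)$ and take
$$\nu=h(\Lambda+2\varepsilon),\qquad\gamma=\frac{1+\varepsilon}{\Lambda},\qquad c=\frac\gamma\pi.$$
As $h\to0$, we have $p\to(1+\varepsilon)/D<1$, and $f=f_{\nu,p}$ is positive at $\pi$ by (8). It is also positive at $1$. If (7) failed, the integral would therefore have a negative minimum at some $z\in(\pi,1)$ with $f(z)=0$.

The sign of $f$ is that of
$$\ell(x)=\ln\frac{px}{h(1-x)}-cx,\qquad\text{where}\quad\ell'(x)=\frac1{x(1-x)}-c.$$
At the minimum, $\ell'(z)\ge0$. If $z\le1/2$, then $\ell$ would be increasing on $[\pi,z]$, contrary to $\ell(\pi)>0=\ell(z)$. Thus $z>1/2$, and
$$\int_\pi^zf\ge\nu\big(1-\gamma-e^{-c/2}\big)-h(\Lambda-1+\pi)=h\big(\varepsilon-o(1)\big)>0.$$
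This contradiction proves (7). Since $\varepsilon$ is arbitrary and $\pi\sim hD$, the result follows. ∎

Table I evaluates the thresholds for $D=2$. The first row uses the attempt probability of the running example of [1].

**Table I.** Normalized window required for $D=2$, as $N\to\infty$.

| $h$ | Clustered standard, $\omega_{-1}/2LN$ | Best memoryless, $\nu_A$ | One bit, $\nu_T$ |
|---|---|---|---|
| $1/180$ | 0.123 | 0.0259 | 0.0159 |
| $10^{-4}$ | 0.0790 | 0.00086 | 0.00029 |

The one-bit protocol also recovers from a blackout almost as fast as its window allows.

**Corollary 1.** *Fix $D>1$ and $\varepsilon>0$, and let $\nu=(1+\varepsilon)\nu_T$. As $h\to0$, the one-bit protocol can be tuned so that $t_0=O(h^{-1}\ln(1/h))$ in Definition 1. Every protocol with this window needs $\Omega(h^{-1})$ windows to halve the backlog after a blackout.*

*Proof.* Measure $x$, $\pi$, $\nu$ and $J$ in units of $h$. In these units, $\pi\to D$ and $\nu_T$ has a positive limit, while $J$ and $f$ converge uniformly near $\pi$. Thus $p$, $\nu'/h$, $\pi_1/h$ and $\theta/h$ can be fixed so that the strict inequalities in the proof of Theorem 3 hold with margins independent of $h$.

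Condition (11) then allows $\beta$ to be a small constant times $h/\ln(1/h)$. Steps 1 and 3 take $O(1/\beta)$ windows, and Step 2 takes $O(1)$ windows.

For the lower bound, at most $M/L\le2N\nu$ REQs succeed per window. Hence $\pi_R(t)\ge1-2\nu t$ after a blackout. ∎

## V. Conclusion

For large populations and unslotted protocols, the shortest stable discovery window is determined by one function $f_{\nu,p}$. The clustered standard protocol needs this function to be positive at every backlog above the target. The best memoryless protocol needs only its integrals from the target to be nonnegative. With one bit of memory, only its value at the target matters, and further memory or feedback cannot shorten the window. For a fixed delay target and small $h$, the three windows are of orders $LN/\ln(1/h)$, $LNh\ln(1/h)$ and $LNh$.

These are limit theorems, and the protocols are tuned to $N$ and $h$. They do not quantify performance when only a few ONUs register per cycle, as in the example of [1]. Whether the thresholds remain exact at fixed $h$ when there is a separate power-off state is also left open.

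## Appendix A: Proof of Lemma 3

The proof uses only one property of the ONU dynamics beyond Lemmas 1 and 2. Each ONU moves according to a transition matrix $Q(s)$, where $s$ is its success probability, and $Q(s)$ is the mixture, with weights $s$ and $1-s$, of two fixed transition matrices. The fluid recursion propagates the law of ONU $i$ by the matrices $Q(b_i(t))$.

Fix $t$. For $u\le t$, let $W_i(u)\in[0,1]$ be the probability of being in $R$ at time $t$ if ONU $i$ were to move by the matrices $Q(b_i(\cdot))$ from its actual state at time $u$. Then $W_i(t)=\xi_i(t)$ and $EW_i(0)=x_i(t)$. Moreover,
$$\big|E[W_i(u+1)\mid\text{past}]-W_i(u)\big|\le|s_i(u)-b_i(u)|.$$
Let $\varepsilon_t=\max_{u\le t}\max_iE|s_i(u)-b_i(u)|$, with $\varepsilon_{-1}=0$. Telescoping gives
$$|E\xi_i(t)-x_i(t)|\le t\,\varepsilon_{t-1}.\tag{14}$$

Now telescope $\sum_i\varphi_i(y)W_i(u)$ in the same way. Apart from the drift just bounded, we get $t+1$ orthogonal centered terms. Each has variance at most $3\sum_i\varphi_i(y)^2\le3\delta\kappa(y)$, by Lemma 2 or by the independence of the initial states. Writing $g=g_{x(t)}$, we obtain at every $y$
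$$E|G_t-g|\le\kappa\,t\,\varepsilon_{t-1}+\sqrt{3(t+1)\delta\kappa}.$$
By convexity of the exponential, for $G,g\ge0$,
$$|e^{-G}-e^{-g}|\le|G-g|\,\frac{1-e^{-g}}g\le\frac{|G-g|}{\max\{1,g\}}.$$
Together with Lemma 1 and the hypothesis on $\kappa$, this gives
$$\varepsilon_t\le\max\Big\{\varepsilon_{t-1},\ 2\delta+Kt\,\varepsilon_{t-1}+\sqrt{3(t+1)K\delta}\Big\}.$$
By induction $\varepsilon_t=O(\sqrt\delta)$, and (14) completes the proof. ∎

## Appendix B: Exponential Recovery Time Below the Area Threshold

Let $\delta\le K/N$. Choose $\pi'>\pi$ and $\theta\in(0,1)$ such that $\nu$ is below the area threshold for target $\pi'$ and attempt probability $(1-\theta)h$. Apply Lemma 4 with these parameters to the functions $(1-\theta)\varphi_i$. It gives a vector $x$ with mean greater than $\pi'$ and
$$x_i=\frac h{h+b_i}\ge a,\qquad b_i=S_i[\tilde g],\qquad\tilde g=(1-\theta)g_x.$$

Put $\rho_i=(1-a)(1-b_i)$, and let $\eta_i(u)$ be $\xi_i(u+1)$ minus its conditional mean. By (3),
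$$\xi_i(u+1)-x_i=\rho_i\big(\xi_i(u)-x_i\big)-(1-a)\big(s_i(u)-b_i\big)\xi_i(u)+\eta_i(u).$$
Starting from a blackout, we therefore have
$$\xi_i(t)\ge x_i-\frac1a\max_{u<t}\big(s_i(u)-b_i\big)^++\sum_{u<t}\rho_i^{\,t-1-u}\eta_i(u).\tag{15}$$
Define
$$Z_t(y)=\sum_i\varphi_i(y)\sum_{u<t}\rho_i^{\,t-1-u}\eta_i(u),\qquad Y_{i,t}=\frac1{2L}\int\varphi_i|Z_t|\,dy.$$

Fix $\varepsilon>0$ with $\varepsilon\le\theta a^2$ and $\varepsilon/a<(\pi'-\pi)/2$. Suppose that $s_i(u)\le b_i+\varepsilon$ for all $i$ and all $u<t$. Since $g_x\ge a\kappa$, inequality (15) gives
$$G_t\ge g_x-\frac{\varepsilon\kappa}a+Z_t\ge\tilde g+Z_t.$$
Hence $e^{-G_t}\le e^{-\tilde g}+|Z_t|$, and Lemma 1 gives $s_i(t)\le b_i+2\delta+Y_{i,t}$. For large $N$, it follows by induction that $s_i(t)\le b_i+\varepsilon$ holds as long as all $Y_{i,t}$ stay below $\varepsilon/2$.

By Lemma 2, the $u$th martingale increment of $Z_t(y)$ is a function of at most $2N$ conditionally independent variables. Each of them changes it by at most $4\delta(1-a)^{t-1-u}$. The bounded differences inequality [14] states that a centered function with differences $d_j$ has moment generating function at most $\exp(\lambda^2\sum_jd_j^2/8)$. Applying it to each increment, we obtain
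$$Ee^{\lambda Z_t(y)}\le\exp\frac{4\lambda^2K^2}{aN}.$$
By Jensen's inequality, $Ee^{\lambda Y_{i,t}}$ is at most twice this bound for $\lambda>0$. Thus
$$\Pr\{Y_{i,t}\ge\varepsilon/2\}\le2e^{-c'N},\qquad c'=\frac{a\varepsilon^2}{64K^2}.$$
A union bound shows that, with probability $1-o(1)$, we have $s_i(t)\le b_i+\varepsilon$ for all $i$ and all $t\le e^{c'N/2}$. Taking expectations in (15) gives $\pi_R(t)\ge\pi'-\varepsilon/a-o(1)$ throughout this period. This proves the second statement of Theorem 2. ∎

## Appendix C: The Power-Off State

The chain of [1] has an online state $A$ and a power-off state $F$ besides $R$. An ONU that succeeds makes its next transition as if it were in $A$. An ONU in $F$ either stays there or moves to $R$. The exact constant $h$ of [1] is given by
$$\frac1h=\frac{P_{A,A}P_{F,R}+P_{A,F}}{(1-P_{A,A})P_{F,R}}.$$
For a constant success probability $s$, the stationary probability of $R$ is $h/(h+s)$. We again write $a=h/(1+h)$.

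In this chain $P_{A,R}\le P_{F,R}$ always holds. We assume that $P_{A,F}\le P_{F,F}$, which is true when the cycle is short compared with the mean holding times. Define $\nu_T^+$ and $\nu_A^+$ by (6) and (7), with $f_{\nu,p}$ replaced by
$$f^+_{\nu,p}(x)=pe^{-px/\nu}-\frac ax.$$

**Theorem 6.** *Replace Assumption 4 by this three-state chain. Then no protocol is $\pi$-stable below $\nu_T$, and no memoryless protocol is $\pi$-stable below $\nu_A$. A one-bit protocol is $\pi$-stable above $\nu_T^+$, and a memoryless protocol is $\pi$-stable above $\nu_A^+$. For fixed $D>1$ and $h\to0$,*
$$\nu_T^+=(1+O(h))\,\nu_T,\qquad\nu_A^+\le\nu_A+(1+o(1))h.$$

*Proof.* The proofs of Lemmas 1–3 apply unchanged.

*Lower bounds.* In the proof of Theorem 1, the time-averaged probabilities of $A$ and $F$ satisfy, up to $O(1/n)$,
$$\pi_A=(\pi_A+\tau)P_{A,A},\qquad\pi_FP_{F,R}=(\pi_A+\tau)P_{A,F}.$$
These equations again give $\tau=h(1-\bar x)+O(1/n)$, and the rest of that proof is the same. In the proof of Theorem 2, start ONU $i$ in its stationary law for success probability $S_i[g_x]$. The fluid recursion is again constant, and the same contradiction follows.

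*Upper bounds.* In either fluid recursion, let $m(t)$ be the probability of state $F$. Then
$$m(t+1)\le(1-m(t))P_{A,F}+m(t)P_{F,F}.$$
The flow into $R$ from $A$, from $F$ and from newly registered ONUs is at most
$$(1-m(t))P_{A,R}+m(t)P_{F,R}.$$
Both bounds are nondecreasing in $m(t)$, and the first is a contraction. Both are equalities when $s=1$, and the stationary flow is then $a$. Hence, for any $a'>a$, the flow is at most $a'$ after a time that does not depend on the initial state.

Enlarging the window raises $f^+$ uniformly on $[\pi,1]$. Above the respective thresholds, the strict conditions used in Theorems 3 and 4 therefore hold with $a'/x$ in place of $h(1-x)/x$, for $a'$ close to $a$. Start both comparisons at the time just found.

In Theorem 3, use $H(x)=a'+J(x)$. In Theorem 4, use
$$v_{t+1}=\max\big\{\pi,\ \min\{1,\ a'+(1-\sigma[v_t])v_t\}\big\}$$
for $r\ge0$. Its limit satisfies $\sigma\le a'/v$ wherever $v>\pi$, which is the inequality that proof requires. The remaining steps are unchanged.

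*Asymptotics.* As in Theorem 5, $\nu_T^+=ae^\gamma/\gamma$ with $\gamma=\min\{1,\ln(\pi/a)\}$. Since $\pi/a=D(1+O(h))$, the first estimate follows.

For the second, take $\nu=h(\Lambda+1+2\varepsilon)$ and $\gamma=(1+\varepsilon)/\Lambda$, with $0<\varepsilon<D-1$. For small $h$ we have $p<1$ and $f^+(\pi)>0$. The function $xf^+(x)$ is unimodal, so $f^+$ changes sign at most once on $[\pi,1]$. It thus suffices to check (7) at $z=1$, where
$$\int_\pi^1f^+=\nu\big(e^{-\gamma}-e^{-\gamma/\pi}\big)-a\Lambda\ge h\big(\varepsilon-o(1)\big)>0.$$
Since $\nu_A\ge h\Lambda$ and $\varepsilon$ is arbitrary, the proof is complete. ∎
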